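# Path-Following Conformalization Beyond Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods obtain a full conformal prediction set from one trained model by moving the test label and tracking the minimizer. On a nonconvex objective they track a local minimum that was chosen using the training data, so the symmetry behind conformal coverage is lost. We determine the cost in terms of the number $M$ of local minima. The method can fail badly: for least squares with a piecewise quadratic penalty, started at the global minimizer, coverage can be as small as $2n/M$. We then show that reversibility of the path is enough for a distribution-free theory. If one first unlearns up to $m$ random training points by running the path backward, miscoverage is at most $\alpha+\sqrt{\log(2M)/(2m)}$, for any objective, dimension and training algorithm. Singular points that block the unlearning add an explicit, observable term. In online prediction the same bound holds under exchangeability, with no unlearning. For smooth high-dimensional models with stable basins, we deduce that the unmodified method is asymptotically valid. The tolerated range $\log M=o(n)$ cannot be enlarged.

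## 1 Introduction

Full conformal prediction [2] refits a model for every candidate label. Path-following replaces these refits by one continuation, and was developed for convex problems [3, 4]. Li [1] extends it, through a differential equation, to piecewise smooth losses and penalties with constraints. That model class does not require convexity, and its equation can be integrated from any nondegenerate local minimum.

The coverage statement in [1], however, is the classical theorem for a symmetric fitting rule. With several local minima, the fit at the end of the path is not symmetric: the training points chose the basin, while the test point only moved the model inside it. This raises the following question.

*When does following one local minimum give a valid prediction set?*

Nearby results need more control of the training algorithm. Nonsymmetric algorithms can be handled by refitting on swapped data [11]. Other constructions correct approximate conformal sets to obtain coverage $1-2\alpha$ [12], or calibrate during sequential training [13]. Stability of the fitting rule gives training-conditional coverage [6–8], but a rule that chooses among basins need not be stable.

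The closest results concern model selection. Selecting among $M$ fixed split-conformal scores costs $O(\sqrt{\log M/n})$ in coverage [10]. That argument does not transfer to full conformal prediction, whose training-conditional coverage need not concentrate [5]. Gibbs and Candès [9] show that the level of a ridge penalty may be tuned on the training data, asymptotically, in a linear model with elliptical design. We know of no earlier distribution-free guarantee for continuation from an arbitrary local minimum.

**Table 1:** Number of local minima that each procedure tolerates when no move is blocked.

| Procedure | Objective | Data | Asymptotically valid if | Can fail if |
|---|---|---|---|---|
| One path, slightly widened set | convex branches | i.i.d. | $M=o(n)$ | $M\asymp n$ |
| Online, $n$ rounds | any | exchangeable | $\log M=o(n)$ | $\log M\asymp n$ |
| One path after $o(n)$ removals | any | i.i.d. | $\log M=o(n)$ | $\log M\asymp n$ |

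### 1.1 Our contributions

**Coverage for arbitrary landscapes.** Theorems 3 and 4 are our main results. They give finite-sample guarantees without convexity, stability, a bound on the dimension, or retraining. For a class of nonconvex regressions, Corollary 1 replaces $M$ by a quantity that the algorithm observes.

**The unmodified algorithm.** Theorems 1 and 2 show that a single path breaks down at $M\asymp n$, exponentially earlier than selection among fixed scores. Theorem 5 shows that smooth additive structure and stable basins prevent this.

**Optimality.** Theorem 6 shows that any exponential number of minima can destroy coverage. It also matches the large-deviation exponent of Theorem 4.

Reversing a learning path to unlearn a point goes back to [14]. Our proofs combine that idea with Vovk's backward argument [15], online-to-batch conversion [16], and the subset counting of sample compression [17].

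## 2 Background

**Notation.** Samples are finite multisets of points $z=(x,y)$, and $S\pm z$ adds or removes a point. We write $S_n=\{Z_1,\dots,Z_n\}$. Logarithms are natural, $\alpha\in(0,1)$, and
$$\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

### 2.1 Model and assumptions

Following [1], we consider
$$F_S(w)=\sum_{(x,y)\in S}L\big(y,\eta_w(x)\big)+\Omega(w),\qquad w\in\mathcal C\subseteq\mathbb R^p, \tag{1}$$
where $L\ge0$ and $L(y,y)=0$. None of $L$, $\eta$, $\Omega$, $\mathcal C$ needs to be convex.

**Assumption 1.** For each sample $S$, a countable set $\mathcal W(S)$ of local minimizers of $F_S$ is specified, depending only on the multiset $S$. These sets can be enumerated measurably, and all maps below are measurable. The *trainer* is any rule, possibly randomized, that maps the training data to some $\hat w\in\mathcal W(S_n)$.

For example, $\mathcal W(S)$ may consist of all isolated local minimizers, or all nondegenerate ones. Put $M(S)=|\mathcal W(S)|$.

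**Definition 1 (Regular point).** Fix $S$ and $x$. Let $w$ be a local minimizer of $F_{S+(x,t)}$. The pair $(t,w)$ is *regular* if it has a neighborhood $I\times V$ such that, for each $t'\in I$, the set $V$ contains at most one local minimizer of $F_{S+(x,t')}$.

Regularity does not require differentiability, so the kinks studied in [1] are allowed.

**Definition 2 (Insertion).** Let $w\in\mathcal W(S)$, $z=(x,y)$ and $t_0=\eta_w(x)$. Suppose there is a continuous curve $w(t)$, for $t$ between $t_0$ and $y$, such that:

1. $w(t_0)=w$ and $w(y)\in\mathcal W(S+z)$;
2. every $(t,w(t))$ is regular;
3. for $t\ne t_0$, the residual $t-\eta_{w(t)}(x)$ is nonzero and has the sign of $t-t_0$.

Then we set $U_{S,z}(w)=w(y)$. Otherwise the insertion is *blocked*.

Thus we follow the label path and stop if it ends, branches, or returns to zero residual.

**Lemma 1 (Reversibility).** *The partial map $U_{S,z}$ is well defined and injective.*

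To *remove* $z$ from $(S+z,w')$ means to pass to $(S,U_{S,z}^{-1}(w'))$. This is done by following the same path backward until the residual of $z$ vanishes. The removal is *blocked* if $w'$ has no preimage.

Theorems 3 and 4 use only Lemma 1. They therefore apply to any injective update, such as raising the weight of the new point from $0$ to $1$ along a regular curve.

### 2.2 Conformal prediction

Let $s(w;z)$ be a nonconformity score. Theorems 3 and 4 allow any score. The other theorems use $|y-\eta_w(x)|$.

A point $z\in A$ is *extreme in $A$ under $w$* if
$$\#\{z'\in A:\ s(w;z')\ge s(w;z)\}\le\alpha|A|. \tag{2}$$
At most $\alpha|A|$ points are extreme, as one sees by applying (2) to the extreme point of smallest score.

For a calibration sample $A\subseteq S$, the path-following set is
$$\Gamma(x;S,w,A)=\Big\{y:\ w'=U_{S,(x,y)}(w)\text{ exists, and }(x,y)\text{ is not extreme in }A+(x,y)\text{ under }w'\Big\}. \tag{3}$$
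Labels that the path cannot reach are left out, so they count against coverage. The *one-shot set* is $\Gamma(x;S_n,\hat w,S_n)$. Its *$\gamma$-widened* version replaces $s(w;z)$ by $s(w;z)-\gamma$ in (2).

## 3 Main results

### 3.1 Failure of a single path

**Theorem 1.** *Let $\alpha(n+1)\ge1$ and let $M$ be a positive integer. There are an i.i.d. data distribution and an unconstrained linear least-squares problem with a continuous piecewise quadratic penalty such that:*

1. *every sample has exactly $M$ local minimizers, and no insertion or removal is blocked;*
2. *started at the global minimizer, the one-shot set has coverage at most $2n/M$, even when widened by any $\gamma<1/4$.*

Each of the $M$ branches in this example solves a strongly convex problem. For such objectives the threshold $M\asymp n$ is sharp.

**Theorem 2.** *Let the data be i.i.d. and $n\ge2$. Let $w_k(S)$, $k=1,\dots,M$, be the linear least-squares fits with closed, strongly convex penalties $\Omega_k$. Suppose that*
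$$\mathbb E\big(Y-X^\top w_k(S_N)\big)^2\le B^2$$
*for a fresh point $(X,Y)$, all $k$, and $N\in\{n-1,n\}$. Choose $\hat k$ from the training data by any rule. Then the $\gamma$-widened full conformal set with penalty $\Omega_{\hat k}$ has miscoverage at most*
$$\alpha+15\,\frac B\gamma\sqrt{\frac Mn}.$$

The example in Theorem 1 satisfies this assumption with $B=2$.

### 3.2 Online coverage

Suppose that $N$ moves are attempted, $J$ of them are blocked, and the final sample is $S^{\rm fin}$. Define the *cost* of the run as
$$C=\log M(S^{\rm fin})+\Delta_N(J),\qquad \Delta_N(J)=\log\Big(2^{J+1}\tbinom NJ\Big). \tag{4}$$
If nothing is blocked, then $C=\log(2M(S^{\rm fin}))$. Only the minima of one realized objective are counted.

The online protocol starts from $(S,w)=(S_n,\hat w)$. In round $t=n+1,\dots,n+T$ it outputs $\Gamma(X_t;S,w,S)$, observes $Y_t$, and inserts $Z_t$. A blocked point is discarded, and the trainer is never called again. Let $\mathrm{Err}$ be the number of missed labels, and take $N=T$ in (4).

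**Theorem 3.** *Let $Z_1,\dots,Z_{n+T}$ be exchangeable. For every objective and trainer,*
$$\frac{\mathbb E\,\mathrm{Err}}T\le\alpha+\frac{\mathbb EJ}T+\sqrt{\frac{\mathbb EC}{2T}}.$$
*Moreover, for $\alpha<b<1$ and $c\ge0$,*
$$\mathbb P\{\mathrm{Err}\ge bT+J,\ C\le c\}\le e^{\,c-T\,\mathrm{kl}(b\|\alpha)}.$$

The reason is that the final minimizer determines the whole history of the run. Each possible history is calibrated when read backward, and there are few of them.

### 3.3 Coverage after rewinding

Fix $1\le m\le d\le n$. After training, put the data in a fresh uniformly random order. Try to remove $Z_n,Z_{n-1},\dots,Z_{n-d+1}$ in turn, leaving blocked points in the objective. If the removal of $Z_t$ succeeds and gives $(S,w)$, put
$$\Gamma_t(x)=\Gamma\big(x;S,w,\{Z_1,\dots,Z_{t-1}\}\big).$$
The *rewound set* is $\Gamma_\tau$, where $\tau$ is uniform among the successful indices $t>n-m$. Its model retains at least $n-m$ points. The basic choice is $d=m$; Section 4.1 uses $d=n$.

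Let $R$ be the miscoverage probability for a fresh point, averaged over $\tau$, given the training data, $\hat w$ and the order. If no such $\tau$ exists, output the empty set. Take $N=d$ in (4).

**Theorem 4.** *Let the data be i.i.d. For every objective and trainer, the following hold.*

*(a) The marginal miscoverage satisfies*
$$\mathbb ER\le\alpha+\frac{\mathbb EJ}m+\sqrt{\frac{\mathbb EC}{2m}}.$$

*(b) With probability at least $1-2\delta$,*
$$R\le\alpha+\frac Jm+\sqrt{\frac{C+\log(1/\delta)}{2m}}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*(c) For $\alpha<a<b<1$ and $c\ge0$,*
$$\mathbb P\{R\ge b+J/m,\ C\le c\}\le e^{-m\,\mathrm{kl}(a\|\alpha)}+e^{\,c-m\,\mathrm{kl}(a\|b)}.$$

For instance, take $M=n^2$ in Theorem 1. The one-shot set has coverage at most $2/n$. Removing at most $\lceil\log^2n\rceil$ points raises it to at least $1-\alpha-o(1)$.

As another example, let the trainer choose $s$ of $p$ variables to exempt from the $\ell_1$ term of an elastic net, with the choice encoded as a discrete parameter. No move is blocked, and the excess miscoverage is $O(\sqrt{s\log(ep/s)/m})$. It does not depend on how many other variables the fit uses.

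**Remark.** The proofs are unchanged if $\log M(S^{\rm fin})$ is replaced by $-\log\pi_{S^{\rm fin}}(w^{\rm fin})$, where $w^{\rm fin}$ is the final minimizer and $\pi_S$ is any prespecified subprobability on $\mathcal W(S)$. One may take the law of a random restart on $S$. Minima with large basins of attraction then have small cost, however many other minima exist.

### 3.4 Smooth models need no rewinding

Rewinding also serves as a proof device for the original algorithm. In the following scaling, the entries of $X$ are typically of order $n^{-1/2}$.

**Assumption 2.** The data are i.i.d., with a law that may depend on $n$, and
$$F_S(w)=\sum_{(x,y)\in S}\ell(y-x^\top w)+\sum_{j=1}^p\varphi_j(w_j),\qquad w\in\mathbb R^p.$$
There are constants $B,\kappa>0$ and sequences $m\to\infty$ and $r_n$, with $m=o(n)$ and $r_n/\sqrt m\to\infty$, such that:

1. The functions $\ell,\varphi_j$ are $C^3$, and $|\ell'|,|\ell''|,|\ell'''|,|\varphi_j'''|\le B$.
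2. We have $p\le Bn$ and $\mathbb E(X^\top v)^4\le B\|v\|^4/n^2$ for all $v$. The density of $Y$ given $X$ is at most $B$.
3. With probability tending to one, the matrix with rows $X_1,\dots,X_{n+1}$ has operator norm at most $B$, and $\nabla^2F_S\succeq\kappa I$ on the ball of radius $r_n$ about $\hat w$. Here $S$ ranges over samples obtained from $S_n$ by deleting at most $m$ points and adding at most one point $(X_i,t)$, with $i\le n+1$ and $t\in\mathbb R$.
4. With $\mathcal W(S)$ the set of local minimizers whose Hessian is at least $\kappa I$, we have $\log(1+M(S_{n-m}))=o_{\mathbb P}(m)$.

**Theorem 5.** *Under Assumption 2, the training-conditional miscoverage of the one-shot set is at most $\alpha+o_{\mathbb P}(1)$.*

Condition 3 concerns only the basin that was found. The trainer may jump to another basin whenever one point changes. No linear model or independence of coordinates is assumed, and the set is not widened.

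### 3.5 Optimality

**Theorem 6.** *Fix $0<a<b<1$ and $c>\mathrm{kl}(a\|b)$. For each $n$ there are two problems with i.i.d. data, constant paths and no blocked moves. The first has one local minimizer. The second has $\lceil e^{cn}\rceil$ local minimizers and a symmetric randomized trainer. They satisfy:*

1. *The laws of the two vectors of training residuals are $o(1)$ apart in total variation.*
2. *If an interval $\eta_{\hat w}(x)\pm q$ has miscoverage at least $a$ in the first problem, the same radius has miscoverage at least $b$ in the second.*
3. *If $a=\alpha-2\varepsilon$ and $b=\alpha+\varepsilon$, the online protocol on the second problem, with $T=n$, has $\mathrm{Err}/T\ge\alpha+\varepsilon-o_{\mathbb P}(1)$.*

Consider any rule that computes a radius from the training residuals, and whose conditional miscoverage tends to $\alpha$ in the first problem. The one-shot and rewound sets are such rules. Taking $a$ just below $\alpha$ shows that, with $e^{cn}$ minima, its miscoverage can reach any $b>\alpha$ with $\mathrm{kl}(\alpha\|b)<c$. Theorem 4(c) with $m=n$ excludes every $b>\alpha$ with $\mathrm{kl}(\alpha\|b)>c$. The two exponents agree.

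## 4 Rewound conformalization algorithm

> **Algorithm 1.** Rewound conformalization
>
> **Input:** sample $S_n$, trained minimizer $\hat w$, level $\alpha$, integers $m\le d\le n$.
>
> *Rewinding, done once*
> 1. Shuffle the data. Set $(S,w)\leftarrow(S_n,\hat w)$ and $J\leftarrow0$.
> 2. For $t=n,\dots,n-d+1$, follow the label path of $Z_t$ backward. If blocked, increase $J$ by one. Otherwise update $(S,w)$, and record this state if $t>n-m$.
> 3. Draw one recorded state uniformly, and call its index $\tau$.
>
> *Prediction, for each test covariate $x$*
>
> 4. From that state, follow the label path in both directions and evaluate (3).
>
> **Output:** $\Gamma_\tau(x)$ and $J$.

### 4.1 A certificate that needs no count

The number of minima is usually unknown. If we attempt to remove every point, however, the final objective contains only the $J$ blocked ones, and its minima are easy to bound.

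**Corollary 1.** *Let the data be i.i.d., with $\eta_w(x)=x^\top w$, $\mathcal C=\mathbb R^p$ and $\Omega(w)=\lambda\|w\|^2$, $\lambda>0$. Suppose each $L(y,\cdot)$ is $C^2$ and consists of at most $q$ polynomial pieces of degree at most $D$, where $D\ge2$. Let $\mathcal W(S)$ be the nondegenerate local minimizers, and take $d=n$. Then Theorem 4(b) holds with $C$ replaced by*
$$\log2+J\log\frac{2eqDn}{J},$$
*where the second term is zero when $J=0$.*

This covers ridge regression with Tukey's biweight loss in any dimension. Every term in the bound is observed.

### 4.2 Efficiency

Rewinding requires $d$ label paths in total. Each test point then requires one path in each direction, as in [1]. Reservoir sampling in step 3 avoids storing more than one recorded state. Our guarantees concern the exact paths and do not account for numerical integration error.

## 5 Conclusion

Path-following loses the symmetry of full conformal prediction on nonconvex objectives, but it remains reversible. Reversibility restores coverage up to a term governed by the logarithm of the number of local minima, and this dependence is necessary in general.

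Two questions remain. We have not bounded the number of blocked moves for general losses, or verified Assumption 2 for a particular nonconvex estimator. It would also be useful to treat manifolds of minimizers, which arise in unregularized overparameterized networks.

## A Proofs

### A.1 Preliminaries

Let $I_1,\dots,I_N$ be adapted indicators whose conditional means given the past are $\mu_t$. For every real $\lambda$, conditionally on the initial $\sigma$-field,
$$\mathbb E\prod_t\frac{e^{\lambda I_t}}{1-\mu_t+\mu_te^\lambda}=1,\qquad \mathbb E\exp\Big(\lambda\sum_t(\mu_t-I_t)-\frac{\lambda^2N}8\Big)\le1. \tag{5}$$
The first is the tower property, and the second follows from Hoeffding's lemma. Hence each of $\pm\sum_t(\mu_t-I_t)$ exceeds $\sqrt{Nu/2}$ with probability at most $e^{-u}$. This is the Azuma–Hoeffding inequality.

We also use
$$\mathrm{kl}(a\|b)=\max_\lambda\big\{\lambda a-\log(1-b+be^\lambda)\big\},\qquad \sum_{K\subseteq\{1,\dots,N\}}e^{-\Delta_N(|K|)}\le1. \tag{6}$$
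The maximizing $\lambda$ has the sign of $a-b$.

Finally, consider least squares with a convex penalty. When the labels change, monotonicity of the subdifferential shows that the changes in the residual vector and the fitted vector have nonnegative inner product. Their sum is the change in the labels. So both vectors are $1$-Lipschitz functions of the label vector.

### A.2 Proof of Lemma 1

Two continuous regular curves on an interval agree on a closed set, which is also relatively open by Definition 1. If they agree once, they therefore agree everywhere. So $U_{S,z}$ is well defined.

Suppose $w_1$ and $w_2$, with starting labels $t_1$ and $t_2$, have the same image $w'$. If $y=\eta_{w'}(x)$, condition 3 forces $t_1=t_2=y$, and then $w_1=w'=w_2$.

Otherwise the sign of $y-\eta_{w'}(x)$ puts $t_1$ and $t_2$ on the same side of $y$, say $t_1\le t_2<y$. The curves agree on $[t_2,y]$, so the first has zero residual at $t_2$. Condition 3 gives $t_1=t_2$, and hence $w_1=w_2$. ∎

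### A.3 Proof of Theorem 1

The use of a modular sum is borrowed from [5].

**Construction.** Let $p=nM$, let $X$ be a uniformly chosen basis vector $\mathbf e_a\in\mathbb R^p$, and let $Y=1$. For an $n$-subset $A\subseteq\{1,\dots,p\}$, put $c_A=\frac14\mathbf 1_A$. For $k=1,\dots,M$, let
$$\mathcal P_k=\Big\{c_A:\ \sum_{a\in A}a\equiv k \pmod M\Big\}.$$
Each $\mathcal P_k$ is nonempty: take $A=\{1,\dots,n-1,a\}$ for a suitable $a$. With $V=\{0,\frac14,\frac12\}^p$, define
$$G_k(w)=\max_{v\in V}\big\{2v^\top w-\|v\|^2+\operatorname{dist}(v,\mathcal P_k)^2\big\}.$$
The parameter is $(w,u)\in\mathbb R^{p+1}$, the loss is $\frac12(y-x^\top w)^2$, and
$$\Omega(w,u)=\tfrac12\|w\|^2+\min_k\big\{G_k(w)+p(u-k)^2\big\}.$$

**The landscape.** The objective is a minimum of $M$ strongly convex functions. Any local minimizer minimizes each function that is active there. Conversely, $|G_k-G_l|\le p/4$, so the $k$th function is strictly the smallest near $u=k$, where its minimizer lies. There are thus exactly $M$ local minimizers.

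Each of them depends continuously on the labels and is regular. The residual of an inserted point has the weak sign of $t-t_0$ by A.1. It vanishes only when $w(t)$ also solves the branch problem without that point, which forces $t=t_0$. So every insertion map is a bijection, and no move is blocked.

If index $a$ occurs $N_a$ times in a sample from this distribution, stationarity gives $w_a=(N_a-2\bar v_a)/(N_a+1)$ for some $\bar v_a\in[0,\frac12]$. Thus $|w_a|\le1$, and Theorem 2 applies with $B=2$.

**The global minimizer.** Consider the event that the training indices are distinct, forming a set $A$, and that the test index $b$ is congruent to none of them modulo $M$. It fails with probability at most $\binom n2/p+n/M\le2n/M$. We work on this event, and let $c_A\in\mathcal P_k$.

At $c_A$, the affine piece of $G_k$ indexed by $v$ has value
$$\|c_A\|^2-\|c_A-v\|^2+\operatorname{dist}(v,\mathcal P_k)^2\le\|c_A\|^2.$$
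Equality holds at $v=c_A$. Therefore
$$2v\in\partial G_k(c_A)\quad\text{whenever }v\in V\text{ and }c_A\text{ is a nearest point of }\mathcal P_k\text{ to }v. \tag{7}$$

The quadratic
$$Q(w)=\tfrac12\sum_{a\in A}(1-w_a)^2+\tfrac12\|w\|^2+2c_A^\top w-\|c_A\|^2$$
is minimized at $c_A$. Using the piece $v=c_A$, the optimal value of branch $l$ is at least $Q(c_A)+\operatorname{dist}(c_A,\mathcal P_l)^2$. Branch $k$ attains $Q(c_A)$, while the distance is positive for $l\ne k$. So $(c_A,k)$ is the unique global minimizer.

**The test point.** Put $v=c_A+\frac12\mathbf e_b$, so that $\|v-c_A\|^2=\frac14$. Take any $c_{A'}\in\mathcal P_k$.

- If $b\notin A'$, then $\|v-c_{A'}\|^2\ge\frac14$.
- If $b\in A'$ and $j=|A\setminus A'|$, then $\|v-c_{A'}\|^2=j/8$. The case $j=1$ would make $b$ congruent to a training index, so $j\ge2$.

Hence (7) applies to $v$. After $(\mathbf e_b,1)$ is inserted, branch $k$ has at $c_A$ the subgradient
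$$-\tfrac34\mathbf 1_A-\mathbf e_b+\tfrac14\mathbf 1_A+2v=0.$$
Its minimizer is therefore still $c_A$. The test residual is $1$ and every training residual is $\frac34$. So the true label is rejected, also after widening by $\gamma<\frac14$. ∎

### A.4 Proof of Theorem 2

Put $g=\gamma/3$ and $\varepsilon=(B/g)\sqrt{M/n}$. We may assume $\varepsilon>0$ and $\alpha+\varepsilon<1$.

**One branch.** Fix $k$, and let $r_j(S)$ be the absolute residual of point $j$ in the fit on $S$. Adding $(x,x^\top w_k(S))$ leaves the fit unchanged. So A.1 gives, for $z=(x,y)$,
$$r_z(S+z)^2+\sum_{j\in S}\big(r_j(S+z)-r_j(S)\big)^2\le\big(y-x^\top w_k(S)\big)^2. \tag{8}$$
By exchangeability, for $N\in\{n,n+1\}$ and distinct $i,j\le N$,
$$\mathbb E\,r_j(S_N)^2\le B^2,\qquad \mathbb E\big(r_j(S_N)-r_j(S_N-Z_i)\big)^2\le\frac{B^2}{N-1}. \tag{9}$$

Define $\Psi:[0,\infty)\to\ell^2$ by $\Psi_l(r)=\min\{1,(r/g-l)_+\}$ for $l=0,1,\dots$. It is $1/g$-Lipschitz and $\Psi(0)=0$. Let $\mathbb E_j$ integrate out $Z_j$, and put
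$$u_j=\Psi(r_j(S_n)),\qquad \xi_j=(1-\mathbb E_j)u_j.$$
The $\mathbb E_j$ are commuting orthogonal projections. Thus, for $i\ne j$,
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\big\langle(1-\mathbb E_j)\xi_i,(1-\mathbb E_i)\xi_j\big\rangle\le\frac{B^2}{g^2(n-1)}.$$
The inequality uses (9) and $\|(1-\mathbb E_i)\xi_j\|_{L^2}\le\|u_j-\Psi(r_j(S_n-Z_i))\|_{L^2}$. Also $\mathbb E\|\xi_j\|^2\le B^2/g^2$. Therefore
$$\mathbb E\Big\|\frac1n\sum_j\xi_j\Big\|^2\le\frac{2B^2}{g^2n}.$$

Let $h_k=\mathbb E_{n+1}\Psi(r_{n+1}(S_{n+1}))$. We have $\mathbb E_ju_j=\mathbb E_{n+1}\Psi(r_{n+1}(S_{n+1}-Z_j))$, which is within $B/(g\sqrt n)$ of $h_k$ in $L^2$ by (9). So $\Phi_k=h_k-\frac1n\sum_ju_j$ has $L^2$ norm at most $3B/(g\sqrt n)$.

**The selected branch.** It follows that
$$\mathbb E\|\Phi_{\hat k}\|\le\Big(\sum_k\mathbb E\|\Phi_k\|^2\Big)^{1/2}\le3\varepsilon.$$
For branch $\hat k$, the right side of (8) has mean at most $MB^2=\varepsilon^2g^2n$. Outside an event of probability at most $\varepsilon$, inserting the test point therefore moves at most $\varepsilon n$ training residuals by more than $g$.

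Suppose this holds and the test point, with residual $r_*$, is rejected. Then
$$\#\{j\le n:\ r_j(S_n)\ge r_*-2g\}\le(\alpha+\varepsilon)n.$$
Let $l\ge1$ be the least integer with $\#\{j:r_j(S_n)\ge lg\}\le(\alpha+\varepsilon)n$. Minimality gives $(l-1)g<r_*-2g$, so $\Psi_l(r_*)=1$.

The index $l$ does not depend on the test point, and $\frac1n\sum_j\Psi_l(r_j(S_n))\le\alpha+\varepsilon$. The miscoverage is thus at most
$$\varepsilon+\mathbb E(h_{\hat k})_l\le\alpha+2\varepsilon+\mathbb E\|\Phi_{\hat k}\|\le\alpha+5\varepsilon.\qquad∎$$

### A.5 Proof of Theorem 3

Fix a deterministic set $K\subseteq\{n+1,\dots,n+T\}$. The sequence $(Z_i)_{i\notin K}$ is exchangeable. Let $S^K$ be its multiset, and take an enumerated element $w\in\mathcal W(S^K)$.

Starting from $(S^K,w)$, remove the points $Z_t$ with $t>n$ and $t\notin K$ in decreasing order of $t$. Let $I_t$ indicate that $Z_t$ is extreme in the current sample, under the current minimizer, just before its removal. If a removal is blocked, stop and set all remaining indicators to zero.

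The current minimizer is determined by the current multiset and the ordered list of points already removed. Given these, $Z_t$ is uniform on the current multiset. So $I_t$ has conditional mean at most $\alpha$. For $\lambda\ge0$ and $\psi(\lambda)=\log(1-\alpha+\alpha e^\lambda)$, (5) gives
$$\mathbb E\Big[\exp\Big(\lambda\sum_tI_t-T\psi(\lambda)\Big)\,\Big|\,S^K\Big]\le1.$$

Sum over all pairs $(K,w)$ with weights $e^{-\Delta_T(|K|)}/M(S^K)$. By (6), this sum of nonnegative terms has expectation at most one.

One pair consists of the actual set of discarded indices and the actual final minimizer. By Lemma 1, its backward run retraces the online run. Its weight is $e^{-C}$, and its indicators sum to $\mathrm{Err}-J$. Hence
$$\mathbb E\exp\big(\lambda(\mathrm{Err}-J)-T\psi(\lambda)-C\big)\le1.$$

Markov's inequality and (6) give the tail bound. Jensen's inequality and $\psi(\lambda)\le\alpha\lambda+\lambda^2/8$ give
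$$\mathbb E(\mathrm{Err}-J)\le\alpha T+\frac{\lambda T}8+\frac{\mathbb EC}\lambda.$$
Optimizing over $\lambda>0$ gives the first claim. ∎

### A.6 Proof of Theorem 4

After shuffling, the data are still i.i.d. Given their multiset and $\hat w$, their order is uniform. Sums over $t$ below run over $n-m<t\le n$.

For a successful index $t$, let $I_t=\mathbf 1\{Y_t\notin\Gamma_t(X_t)\}$, and let $\mu_t$ be the probability that $\Gamma_t$ misses a fresh point. For a blocked index put $I_t=\mu_t=0$. At most $J$ indices are blocked and $\mu_t\le1$, so
$$R\le\frac1m\sum_t\mu_t+\frac Jm. \tag{10}$$

**Backward in time.** Let $I_t'$ indicate that $Z_t$ is extreme in $\{Z_1,\dots,Z_t\}$ under the minimizer held just before attempt $t$. If that attempt succeeds, reinserting $Z_t$ recovers this minimizer. So $I_t\le I_t'$ in all cases.

The minimizer is determined by $\hat w$, the multiset $\{Z_1,\dots,Z_t\}$, and the list $Z_{t+1},\dots,Z_n$. Given these, $Z_t$ is uniform on the multiset. Thus, in decreasing order of $t$, the $I_t'$ have conditional means at most $\alpha$. By (5) and (6),
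$$\mathbb E\sum_tI_t\le\alpha m,\qquad \mathbb P\Big\{\sum_tI_t>\alpha m+\sqrt{\tfrac m2\log\tfrac1\delta}\Big\}\le\delta,\qquad \mathbb P\Big\{\sum_tI_t>am\Big\}\le e^{-m\,\mathrm{kl}(a\|\alpha)}. \tag{11}$$

**Forward in time.** Fix a deterministic set $K\subseteq\{n-d+1,\dots,n\}$. Condition on the points with $i\le n-d$ or $i\in K$. Call their multiset $S^K$, and take an enumerated element $w\in\mathcal W(S^K)$.

Insert the other points in increasing order, stopping if an insertion is blocked. Just before inserting $Z_t$, form the set (3) with calibration sample $\{Z_1,\dots,Z_{t-1}\}$. Let $\mu_t^{K,w}$ be its miscoverage probability, and let $I_t^{K,w}$ indicate that it misses $Y_t$. Set both to zero for $t\in K$ and after stopping.

For $t\notin K$, the point $Z_t$ is independent of everything used to form this set. So $\mu_t^{K,w}$ is the conditional mean of $I_t^{K,w}$, and (5) applies with $N=m$.

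Give the pair $(K,w)$ the weight $\omega=e^{-\Delta_d(|K|)}/M(S^K)$, which is fixed by the conditioning. One pair consists of the actual blocked set and the actual final minimizer. Its forward run retraces the rewinding, so it has the actual $\mu_t$ and $I_t$. Its weight is $e^{-C}$.

**Part (a).** Summing the second inequality of (5) with these weights gives
$$\mathbb E\exp\Big(\lambda\sum_t(\mu_t-I_t)-\frac{\lambda^2m}8-C\Big)\le1.$$
By Jensen's inequality and optimization over $\lambda$, we get $\mathbb E\sum_t(\mu_t-I_t)\le\sqrt{m\,\mathbb EC/2}$. Combine this with (10) and (11).

**Part (b).** Apply Azuma–Hoeffding to each pair, conditionally, with failure probability $\delta\omega$. By a union bound and (6), with probability at least $1-\delta$,
$$\sum_t(\mu_t-I_t)\le\sqrt{\tfrac m2\big(C+\log\tfrac1\delta\big)}.$$
Combine this with (10) and (11).

**Part (c).** Let $\lambda<0$ attain $\mathrm{kl}(a\|b)$ in (6). Suppose $\sum_tI_t\le am$ and $\sum_t\mu_t\ge bm$. The function $\mu\mapsto\log(1-\mu+\mu e^\lambda)$ is concave and decreasing, so the product in (5) is at least $e^{m\,\mathrm{kl}(a\|b)}$.

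If also $C\le c$, the weighted sum of these products over all pairs is at least $e^{m\,\mathrm{kl}(a\|b)-c}$. That sum has mean at most one. Markov's inequality, (10) and (11) finish the proof. ∎

### A.7 Proof of Theorem 5

The proof compares the one-shot set with a rewound set, using a leave-one-out expansion of the kind in [18]. We work on the event in condition 3 of Assumption 2. Implied constants depend only on $B$ and $\kappa$.

**No move is blocked.** For each sample in condition 3, the gradient at $\hat w$ has norm $O(\sqrt m)$. Strong convexity gives a unique stationary point in the ball, at distance $O(\sqrt m)$ from $\hat w$. It is regular and depends continuously on the added label $t$.

Since $\ell'(0)=0$, the added residual vanishes only at $t=t_0$. The added point moves the minimizer by $O(1)$, uniformly in $t$, so this residual tends to $\pm\infty$ with $t$. It therefore has the sign required by Definition 2.

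Rewind with $d=m$ at level $\alpha+2\varepsilon<1$, for a fixed $\varepsilon>0$. Then $J=0$ and $C=o_{\mathbb P}(m)$. Theorem 4(b) with $\delta=1/m$ gives
$$R\le\alpha+2\varepsilon+o_{\mathbb P}(1). \tag{12}$$

**The two test residuals are close.** Let $(S',w')$ be the rewound state, so $\|w'-\hat w\|=O(\sqrt m)$. Let $\hat w_+$ and $w_+'$ be the minimizers after inserting the test point $Z=(X,Y)$ into the original and rewound states. Let $r$ and $r'$ be its signed residuals.

Write $\mathbf X$ for the training design, and put
$$H=\nabla^2F_{S_n}(\hat w),\qquad v=H^{-1}X,\qquad \rho=\|\mathbf Xv\|_4^2+\|v\|_4^2.$$
Define $H',v',\rho'$ in the same way from $(S',w')$. The test covariate is independent of both states. So the fourth-moment condition gives $\mathbb E_X(\rho^2+\rho'^2)=O(1/n)$.

Let $\sigma=\ell'(r)$, so that $|\sigma|\le B$ and $\nabla F_{S_n}(\hat w_+)=\sigma X$. Taylor expansion of each term gives
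$$\nabla F_{S_n}(\hat w+\sigma v)=\sigma X+O(\rho),\qquad \nabla F_{S'}(w'+\sigma v')=\sigma X+O(\rho').$$
By strong convexity, $\|\hat w_+-\hat w-\sigma v\|=O(\rho)$. Hence
$$Y=X^\top\hat w+r+(X^\top v)\,\ell'(r)+O(\rho). \tag{13}$$

Put
$$\zeta=\rho+\rho'+|X^\top(w'-\hat w)|+|X^\top(v'-v)|.$$
By (13), the test residual at $w'+\sigma v'$ is $r+O(\zeta)$. So the gradient of $F_{S'+Z}$ there is $O(\zeta)$, and strong convexity gives $|r'-r|=O(\zeta)$.

In the nuclear norm,
$$\|H^{-1}-H'^{-1}\|_*=O\big(m+\|\mathbf X(w'-\hat w)\|_1+\|w'-\hat w\|_1\big)=O(\sqrt{nm}).$$
For any symmetric matrix $A$, the moment condition and the spectral decomposition give $\mathbb E|X^\top AX|=O(\|A\|_*/n)$. Therefore $\mathbb E_X\zeta=O(\sqrt{m/n})$, and $r'-r=o_{\mathbb P}(1)$.

**The two decisions are close.** Fix $\gamma>0$. Let $q$ be the $\lceil(\alpha+\varepsilon)n\rceil$-th largest absolute training residual under $\hat w$. Under each of $\hat w_+$ and $w'_+$, only $O(m/\gamma^2)=o(n)$ training residuals differ by more than $\gamma$ from their values under $\hat w$. For large $n$ it follows that:

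- if the one-shot set misses $Y$, then $|r|>q-\gamma$;
- if $|r'|>q+\gamma$, then the rewound set misses $Y$.

So a one-shot miss implies a rewound miss, or $|r-r'|>\gamma$, or $\big||r|-q\big|\le2\gamma$.

By (13), the last event places $Y$ within $O(\gamma+\rho)$ of one of two numbers that do not depend on $Y$. By the density bound, its conditional probability is $O(\gamma)+o_{\mathbb P}(1)$. Averaging (12) over the shuffle, the one-shot conditional miscoverage is at most
$$\alpha+2\varepsilon+O(\gamma)+o_{\mathbb P}(1).$$
Since $\varepsilon$ and $\gamma$ are arbitrary, the theorem follows. ∎

### A.8 Proof of Theorem 6

Take $\mathcal C=\{1,\dots,M\}$, $\eta_k(x)=x_k$, squared loss and $\Omega=0$. Every parameter is a local minimizer, and all paths are constant and unblocked. Let $X_k=Y-V_k$, where $Y$ has any fixed law and the $V_k$ are i.i.d. and independent of $Y$. Call a residual *high* if it exceeds $1-a$.

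In the first problem, $M=1$ and $V_1$ is uniform on $[0,1]$.

In the second, $M=\lceil e^{cn}\rceil$, and $V_k$ has density $(1-b)/(1-a)$ on $[0,1-a]$ and $b/a$ on $(1-a,1]$. The trainer draws $N\sim\mathrm{Bin}(n,a)$. It returns the first $k$ with exactly $N$ high training residuals, or $k=1$ if there is none.

Given $N$, the branches qualify independently. By the standard lower bound for binomial probabilities, each does so with probability at least $e^{-n\,\mathrm{kl}(N/n\|b)}/(n+1)$. Since $N/n\to a$ in probability and $c>\mathrm{kl}(a\|b)$, some branch qualifies with probability tending to one.

Given $N$ and success, the selected residuals are distributed as $n$ independent uniforms conditioned to have $N$ high values. This proves (1).

A radius with miscoverage at least $a$ in the first problem satisfies $q\le1-a$. In the second problem it then misses every high residual, which proves (2).

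For (3), the number of high residuals on the selected branch among the first $n+t$ points is, uniformly in $t\le n$,
$$an+bt+o_{\mathbb P}(n)\le\alpha(n+t)-\varepsilon n+o_{\mathbb P}(n).$$
With probability tending to one, every new high point is therefore extreme. Such points have frequency $b+o_{\mathbb P}(1)$. ∎

### A.9 Proof of Corollary 1

With $d=n$, the final sample consists of the $J$ blocked points. Every stationary point of its objective lies in the span of their covariates, which has dimension $k\le J$.

There are at most $q^J$ ways to select one polynomial piece for each point. Since the loss is $C^2$, each nondegenerate minimizer is a nondegenerate zero of the gradient, on this span, for one such selection.

Bézout's inequality states that $k$ polynomial equations of degree at most $D$ in $k$ real variables have at most $D^k$ nondegenerate solutions [19]. So $M(S^{\rm fin})\le(qD)^J$. Substituting this and $\binom nJ\le(en/J)^J$ into (4) proves the claim. ∎
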